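# Worst-Case Limits on Speeding Up MDP Tree Search with a Learned Action Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search in a large MDP can be shortened by learning to rank actions and expanding only the top $k$. Pinto and Fern (2017) bounded the regret of this fixed-width search by the ranker's Q-cost, summed over depths. We ask how much search could be saved by using the ranker differently while keeping the same worst-case guarantee. We measure search by its effective branching factor at large depth.

First, given any bounds on the Q-cost at every width and depth, no rule that prunes by rank sequences improves on the best fixed widths in stochastic MDPs. Second, planners that adapt to observed rewards, but see nothing else about states, gain at most a factor $e/2$. In deterministic MDPs this factor is approached as the number of actions grows. Third, for deterministic MDPs and any homogeneous cost that does not increase when action gaps are truncated, the optimal branching factor is the value of a covering linear program. Finally, under the weighted pairwise ranking cost, the guarantee of width $k$ can be obtained in every MDP with branching factor $(1+o(1))k/\log k$, and this is optimal. Our upper bounds carry an additive regret term of order $R/D^2$, where $R$ is the largest return and $D$ is the depth.

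**Keywords:** partial policy, tree search, reductions, lower bounds, learning to rank

## 1. Introduction

The cost of lookahead search grows exponentially with depth, and the number of actions sets the base of the exponential. Pinto and Fern (2017) lower this base by learning a partial policy, which they implement as a ranker followed by a cutoff. Their strongest reduction, FT-QCM, is analyzed through the *Q-cost*, the sub-optimality of the best action that survives the cutoff. If the expected Q-cost is at most $\Delta$ at each of $D$ depths, then pruned search has regret at most $\Delta D$.

A cutoff seems a crude way to use a ranking. It treats all surviving actions alike and never examines the others. One could instead allow occasional low-ranked actions, sample actions by rank, or widen the search as it runs. Pinto and Fern list a principled widening method as future work. They also measure error at every pruning level, and these curves contain more information than any one cutoff uses.

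In this paper we determine how far their guarantee can be improved. For Q-cost, there is little room. Whatever the curves are, fixed widths attain the optimal branching factor among rank-based pruning rules in stochastic MDPs (Theorem 3). They are also within a factor $e/2\approx1.36$ of every adaptive planner that sees only ranks and rewards (Theorem 4). The rankers in both lower bounds meet their cost bounds under the state distribution of *every* policy, so changing the policy that generates training states does not help.

We then treat a general class of costs. For deterministic MDPs, a linear program gives the exact branching factor needed to convert a cost into a regret bound (Theorem 5). This yields the exact price of improving the FT-QCM bound by a constant factor (Corollary 6), and it shows that $e/2$ is sharp (Theorem 7).

The program also reveals where a large improvement is available. The implementation of FT-QCM trains its ranker on weighted pairwise comparisons. For that cost, a randomized pruning rule saves a factor of order $\log k$ in branching over width $k$, even in stochastic MDPs, and no more can be saved (Theorem 8). All statements about branching factors are asymptotic in the depth, and the upper bounds allow the additive term mentioned in the abstract.

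## 2. Problem Setup

### 2.1 Rankers and Gaps

We consider finite MDPs with $m\ge2$ actions, searched to depth $D=n+1$ with $n\ge2$. The root has depth $0$. Rewards are nonnegative, and $R$ denotes the largest total reward of a trajectory. Logarithms are natural, $\log_+u=\max(\log u,0)$, and $[m]=\{1,\dots,m\}$.

A *problem* consists of an MDP, a distribution over root states, and a ranker that orders the actions at each state and depth. We name actions by their ranks, so action $1$ is always the ranker's favorite. The *gap vector* of a state $s$ at depth $d$ is
$$c(s)=\big(V_d^*(s)-Q_d^*(s,i)\big)_{i\in[m]}.$$
It lies in $\mathcal C=\{c\in[0,\infty)^m:\min_i c_i=0\}$. The Q-cost at width $k$ is $q_k(c)=\min_{i\le k}c_i$. We write $c\wedge t$ for the entrywise minimum of $c$ and a number $t$.

A search that returns root action $\hat a$ has regret $\mathrm{REG}=\mathbb E[V_0^*(s_0)-Q_0^*(s_0,\hat a)]$. The performance difference lemma (Kakade and Langford, 2002) states that any policy $\pi$ that acts optimally at the root satisfies
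$$\mathbb E[V_0^*(s_0)-V_0^\pi(s_0)]=\sum_{d=1}^n\mathbb E_\pi[c_{a_d}(s_d)].\tag{1}$$

We leave the root unpruned, which costs a factor $m$ in search. In all our lower bounds one of the top two root actions is optimal, so the root has zero Q-cost at any width of at least two.

### 2.2 Search with a Ranker

A *pruning rule of size $B$* selects a nonempty set $\mathcal T\subseteq[m]^n$ of at most $B$ rank sequences. The selection may be random, but it is independent of the root and the transitions. Below each root action, the expectimax tree keeps the paths whose ranks form a prefix of a member of $\mathcal T$. Search returns the root action with the highest value in this tree.

Fixed widths $k_1,\dots,k_n$ are the special case $\mathcal T=\prod_d[k_d]$. The returned action has true value at least its pruned value. Hence, as in Lemma 1 of Pinto and Fern (2017), the regret is at most $\mathbb E[V_0^*-V_0^\pi]$ for any policy $\pi$ that stays in $\mathcal T$.

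For deterministic MDPs we also consider a more general class. A *planner with budget $B$* is any randomized, adaptive algorithm that performs at most $B$ rollouts and then returns a root action. A rollout submits a complete action sequence and observes its rewards. The planner may know the problem, but it learns which root was drawn only through these rewards. A pruning rule of size $B$ is a planner with budget $mB$.

In both cases we call $B^{1/n}$ the *effective branching factor*.

### 2.3 The Fixed-Width Tradeoff

A family of *cost curves* $\Delta$ consists of functions $\Delta_d:[m]\to[0,\infty)$ with $\Delta_d(m)=0$, for $d\in[n]$. A problem *obeys* $\Delta$ if
$$\mathbb E_\pi[q_k(c(s_d))]\le\Delta_d(k)\qquad\text{for all }d\in[n],\ k\in[m]\text{ and all policies }\pi.$$
Apply Equation 1 to the policy that takes the best unpruned action. On such a problem, the best fixed widths of size at most $B$ then have regret at most
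$$F(B)=\min\Big\{\sum_d\Delta_d(k_d):\prod_dk_d\le B\Big\}.$$
This is Theorem 5 of Pinto and Fern (2017) with the widths optimized, and it is our benchmark.

## 3. Lower Bounds for Q-Cost

We begin with two lemmas. The first shows that it is enough to treat logarithmic curves.

**Lemma 1** *If $B\ge1$ and $F(mB)>0$, then there are $\gamma>0$ and real numbers $K_d\in[1,m]$ such that $\gamma\log_+(K_d/k)\le\Delta_d(k)$ for all $d,k$, and*
$$\gamma\Big(\sum_d\log K_d-\log B\Big)\ge F(mB).$$

**Proof** Call $(k_d)$ $\gamma$-optimal if each $k_d$ minimizes $\Delta_d(k)+\gamma\log k$. For large $\gamma$, the all-ones sequence is optimal. For small $\gamma$, every optimal sequence has zero total cost, and hence product greater than $mB$.

Consider the values of $\gamma$ admitting an optimal sequence with product at most $B$, and those admitting one with product at least $B$. These two sets are closed in $(0,\infty)$, are nonempty, and cover it. They therefore share a point $\gamma$.

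Transform one of the two sequences into the other, one coordinate at a time. Every intermediate sequence is $\gamma$-optimal, and each step multiplies the product by at most $m$. Thus some optimal sequence has $B\le\prod_dk_d\le mB$.

Define $K_d$ by $\gamma\log K_d=\min_k[\Delta_d(k)+\gamma\log k]$. Then $K_d\in[1,m]$ and the first claim holds. The left side of the second equals $\sum_d\Delta_d(k_d)+\gamma\log(\prod_dk_d/B)$, which is at least $F(mB)$. ■

The second lemma hides prescribed gap vectors in a tree whose rollouts are almost always uninformative. For nonzero $y\in[0,\infty)^m$, write
$$M(y)=\max_iy(i),\qquad c^y_i=\log\frac{M(y)}{y(i)}\in[0,\infty].$$

**Lemma 2** *Let $y_1,\dots,y_n$ be independent, finitely supported random vectors in $[0,\infty)^m$ with $\mathbb E\,y_d(i)\le1$ and $0<M(y_d)\le e^\Lambda$, where $\Lambda\ge1$. Let $B\ge1$, $\gamma>0$ and $p\in(0,1)$, and suppose that*
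$$r=\gamma\Big(\sum_d\mathbb E\log M(y_d)-\log(en\Lambda B)\Big)>0.$$
*Then there is a deterministic problem with $R\le\gamma n\Lambda/p$ and the following properties.*

*(a) On an event of probability $1-p$ independent of the $y_d$, all gaps below the root vanish. Otherwise, each state at depth $d\ge1$ has gap vector $(\gamma/p)(c^{y_d}\wedge t)$ for some $t\ge0$ depending on the state.*

*(b) Every planner with budget $B$ has $\mathrm{REG}\ge(1-p)r$.*

**Proof** The root determines $y_1,\dots,y_n$ and is independently *planted* with probability $p$. Only the last action of a trajectory is rewarded. Every trajectory starting with action $1$ pays $r$. Put $T=n\Lambda B$. At a planted root, the trajectory $(2,a_1,\dots,a_n)$ pays
$$\frac\gamma p\log_+\frac{\prod_dy_d(a_d)}T.$$
All other trajectories pay zero. The bound on $R$ is immediate.

Consider the state reached by $(2,a_1,\dots,a_{d-1})$ from a planted root, and let
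$$u=\sum_{j<d}\log y_j(a_j)+\sum_{j\ge d}\log M(y_j)-\log T.$$
In units of $\gamma/p$, the state has value $\max(u,0)$ and action $i$ has value $\max(u-c_i^{y_d},0)$. This proves (a) with $t=\max(u,0)$. At all other states take $t=0$.

For (b), fix the planner's randomness and consider its run on an unplanted root. If it returns an action other than $1$, its regret is at least $(1-p)r$.

Otherwise, let $\mathcal E$ be the event that some sequence $(2,a)$ queried in this run has $\prod_dy_d(a_d)>T$. Markov's inequality and a union bound give $\Pr(\mathcal E)\le B/T=1/(n\Lambda)$. Outside $\mathcal E$, the planner behaves identically on a planted root. Its regret there is at least $(\gamma/p)W-r$, where $W=\log_+(\prod_dM(y_d)/T)\le n\Lambda$. Therefore
$$\mathrm{REG}\ge\gamma\,\mathbb E[W\mathbf 1_{\mathcal E^c}]-pr\ge\gamma(\mathbb EW-1)-pr\ge(1-p)r.\qquad■$$

It remains to construct vectors with logarithmic cost curves. We obtain them from a random set $\Xi\subset(0,\infty)$ of one of two kinds:

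- the *Poisson process* with intensity $dt/t$;
- the *geometric grid* $\{e^{2(j+U)}:j\in\mathbb Z\}$, with $U$ uniform on $[0,1]$.

Let $\xi(u)$ be the largest point of $\Xi$ in $(0,u]$. Then $\log(u/\xi(u))$ is standard exponential in the first case and uniform on $[0,2]$ in the second. In both cases $\mathbb E\log\xi(u)=\log u-1$.

Given $K\in[1,m]$, let $z(i)$ be the largest point of $\Xi$ in $(i-1,i]\cap(0,K]$, or zero if there is none. To obtain finite support, let $J=\{i:z(i)>0\}$, set $y(i)=\exp\mathbb E[\log z(i)\mid J]$ for $i\in J$, and set $y(i)=0$ otherwise.

Almost surely $1\in J$. Both $y$ and $z$ increase along $J$, so their maxima over $[k]$ occur at the same index, which is determined by $J$. It follows that $\mathbb E\log\max_{i\le k}y(i)=\log\min(k,K)-1$, and so
$$\mathbb E\log M(y)=\log K-1,\qquad\mathbb E\,q_k(c^y)=\log_+(K/k).\tag{2}$$

### 3.1 Pruning Rules: Fixed Widths Are Optimal

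In a stochastic MDP, nature can choose the gaps at each depth after the earlier actions have been taken. With the Poisson construction, this leaves no advantage to any other shape of tree.

**Theorem 3** *For all cost curves $\Delta$ and all $B\ge1$, there is a problem with stochastic transitions that obeys $\Delta$ and on which every pruning rule of size $B$ has*
$$\mathrm{REG}\ge F\big(me^{2\sqrt n}B\big).$$

**Proof** Assume the right side is positive, and apply Lemma 1 with $e^{2\sqrt n}B$ in place of $B$. Construct $y_d$ from the Poisson process with $K=K_d$. We first show that every probability vector $x$ and every $\lambda\in(0,1)$ satisfy
$$\mathbb E\big(e\max_ix_iy_d(i)\big)^\lambda\le e^{\lambda^2}.\tag{3}$$

The integrand is convex in $\log y_d$. By Jensen's inequality conditional on $J$, it suffices to prove the bound for $Z=\max_ix_iz(i)$. For $v>0$ we have $\Pr(Z\le v)=e^{-\nu(v)}$, where
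$$\nu(v)=\int_0^K\mathbf 1[t\,x_{\lceil t\rceil}>v]\,\frac{dt}t,\qquad\int_0^\infty\nu(v)\,dv=\int_0^Kx_{\lceil t\rceil}\,dt\le1.$$
Let $h(s)$ be the length of $\{v>0:\nu(v)>s\}$, so that $\int h=\int\nu\le1$. Since $\nu$ is nonincreasing and right-continuous, $h(s)\le v$ holds exactly when $\nu(v)\le s$. Thus $Z$ has the law of $h(S)$ for a standard exponential $S$. Hölder's inequality gives
$$\mathbb EZ^\lambda=\int_0^\infty h(s)^\lambda e^{-s}ds\le(1-\lambda)^{1-\lambda}\le e^{-\lambda+\lambda^2},$$
which proves Equation 3.

The MDP has one root. Action $1$ leads to total reward $2\gamma\sqrt n$, and actions $3,\dots,m$ lead to zero. After action $2$, the transition into each depth $d$ draws a fresh $y_d$, and states record the whole history. The final reward is
$$\gamma\log_+\frac{\prod_d\big(e\,y_d(a_d)\big)}B.$$

The draws do not depend on the actions, so choosing the largest entry of each $y_d$ is optimal. At a depth $d$ state, the value of action $i$ is therefore a nondecreasing, $\gamma$-Lipschitz function of $\log y_d(i)$. The gap vector is at most $\gamma c^{y_d}$ entrywise. By Equation 2 and Lemma 1, the problem obeys $\Delta$. Equation 2 also shows that root action $2$ has true value at least $\gamma(\sum_d\log K_d-\log B)$.

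Now fix $\mathcal T$ and a policy that stays in it. Among the members of $\mathcal T$ that begin with $a_1,\dots,a_{d-1}$, let $x_d(i)$ be the fraction that continue with $i$. Then $\prod_dx_d(a_d)=1/|\mathcal T|\ge1/B$. Hence the reward after action $2$ is at most $\gamma\log_+W$, where
$$W=\prod_d\Big(e\max_ix_d(i)y_d(i)\Big).$$
Each $x_d$ is determined before $y_d$ is drawn. Iterating Equation 3 with $\lambda=n^{-1/2}$ gives $\mathbb EW^\lambda\le e$, so
$$\mathbb E\log_+W\le\lambda^{-1}\log(1+\mathbb EW^\lambda)<2\sqrt n.$$
Pruned search therefore returns action $1$. Its regret is at least $\gamma(\sum_d\log K_d-\log B-2\sqrt n)$, and Lemma 1 completes the proof. ■

Since $(me^{2\sqrt n})^{1/n}\to1$, fixed widths match the worst-case regret of any pruning rule at asymptotically the same branching factor.

### 3.2 Adaptive Planners: A Gain of at Most $e/2$

Methods such as UCT with progressive widening react to the rewards they observe, so Theorem 3 does not cover them. The geometric grid gives a slightly weaker bound that does.

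**Theorem 4** *For all cost curves $\Delta$, all $B\ge1$ and all $p\in(0,1)$, there is a deterministic problem that obeys $\Delta$ and on which every planner with budget $B$ has*
$$\mathrm{REG}\ge(1-p)\,F\big(emn\log(2m)\,(e/2)^nB\big).$$

**Proof** Assume the right side is positive. Put $\Lambda=\log(2m)$ and apply Lemma 1 with $B'=en\Lambda(e/2)^nB$. Construct independent $y_d$ from the geometric grid with $K=K_d$. The grid has mean density $1/(2t)$, so Jensen's inequality gives
$$\mathbb E\,y_d(i)\le\mathbb E\,z(i)\le\int_{i-1}^it\,\frac{dt}{2t}=\frac12.$$
Lemma 2 therefore applies to the vectors $2y_d$. By Equation 2,
$$r=\gamma\Big(\sum_d\log\frac{2K_d}e-\log(en\Lambda B)\Big)=\gamma\Big(\sum_d\log K_d-\log B'\Big)\ge F(mB').$$
Part (b) of the lemma gives the regret bound. By part (a), the expected Q-cost at depth $d$ and width $k$, under any policy, is at most $\gamma\log_+(K_d/k)\le\Delta_d(k)$. ■

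Neither construction needs unusually large rewards. The sequence found in Lemma 1 has some $k_d\ge2$ in both applications, which forces $\gamma\le\max_d\Delta_d(1)/\log2$. Thus $R=O(n\log m\cdot\max_d\Delta_d(1))$ for fixed $p$. Once the curves are scaled to make $R\le1$, both problems have terminal rewards in $[0,1]$.

## 4. The Branching Number of a Cost Function

We now let the supervised cost vary. A *cost function* is a map $\ell:\mathcal C\to[0,\infty)$ such that
$$\ell(\theta c)=\theta\ell(c)\quad\text{and}\quad\ell(c\wedge t)\le\ell(c)\qquad\text{for all }\theta,t\ge0.$$
Nonnegative combinations of the $q_k$ are examples. A search method *achieves* $\ell$ on a class of problems if, on each of them,
$$\mathrm{REG}\le\sup_\pi\sum_{d=1}^n\mathbb E_\pi[\ell(c(s_d))]+\frac R{n^2}.\tag{4}$$
The *branching number* of $\ell$ is
$$b(\ell)=\min\Big\{\sum_ix_i:\ x\ge0,\ \ \sum_ix_ie^{\ell(c)-c_i}\ge1\ \text{ for all }c\in\mathcal C\Big\}.\tag{5}$$
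The all-ones vector is feasible, and the constraint for $c=0$ gives $\sum_ix_i\ge1$. The minimum is therefore attained and lies in $[1,m]$.

**Theorem 5** *Fix $m$ and a cost function $\ell$, and let $b=b(\ell)$.*

*(a) A planner with budget $b^ne^{O(\sqrt n\log n)}$ achieves $\ell$ on all deterministic problems.*

*(b) For each $0<b'<b$, every planner that does so has budget $\Omega((b')^n/n)$.*

*The implied constants depend only on $\ell$ and $b'$.*

**Proof** (a) Let $x$ solve Equation 5, and put $w=x/b$. Below each root action, the planner performs $N$ rollouts with ranks drawn independently from $w$. It returns the root action of the best rollout. Its regret is at most $V_0^*$ minus the return of that rollout.

We first find, for each $c\in\mathcal C$, a distribution $\pi_c$ on $[m]$ with
$$\sum_i\pi_c(i)c_i\le\ell(c),\qquad\mathrm{KL}(\pi_c\|w)\le\log b.\tag{6}$$
Let $\varphi(\theta)=\log\sum_iw_ie^{\theta(\ell(c)-c_i)}$. The constraint for $\theta c$ gives $\varphi(\theta)\ge-\log b$ for all $\theta\ge0$. The distribution $w^\theta_i\propto w_ie^{-\theta c_i}$ has mean gap $\ell(c)-\varphi'(\theta)$, and its divergence from $w$ is $\theta\varphi'(\theta)-\varphi(\theta)$.

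If $\varphi'(0)\ge0$, take $\pi_c=w$. If $\varphi'(\theta)=0$ for some $\theta>0$, take $\pi_c=w^\theta$. Otherwise $\varphi'$ is always negative, and it tends to zero because $\varphi$ is convex and bounded below. Any limit point of $w^\theta$ as $\theta\to\infty$ then satisfies Equation 6.

Let $\pi$ act optimally at the root and use $\pi_{c(s)}$ elsewhere. By Equation 1, its value loss is at most $\sum_d\mathbb E_\pi[\ell(c(s_d))]$.

Fix a root, and along a trajectory of $\pi$ put $\zeta_d=\log(\pi_{c(s_d)}(a_d)/w_{a_d})$. Let $\omega$ be the smallest positive entry of $w$. Then $e^{\zeta_d}\le1/\omega$. Given the past, $\zeta_d$ has mean at most $\log b$ and second moment at most $1+\log^2\omega$, where we use $u\log^2u\le1$ on $(0,1]$. By Taylor's theorem, for $\lambda\in[0,1]$,
$$\mathbb E[e^{\lambda\zeta_d}\mid\text{past}]\le e^{\lambda\log b+v\lambda^2},\qquad v=\frac{1+\log^2\omega}{2\omega}.$$
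Put $\eta=n^{-2}$ and $C=b^n\exp(\sqrt n(v+\log(2/\eta)))$. Chernoff's bound with $\lambda=n^{-1/2}$ shows that the likelihood ratio $L=e^{\sum_d\zeta_d}$ exceeds $C$ with probability at most $\eta/2$ under $\pi$.

For the analysis only, mark each rollout below the root action of $\pi$ with probability $(L/C)\mathbf 1[L\le C]$. Each rollout is marked with overall probability at least $1/(2C)$. A marked rollout has the law of $\pi$ conditioned on $L\le C$. With $N=\lceil2C\log(2/\eta)\rceil$, some rollout is marked with probability at least $1-\eta/2$. The best return therefore has expectation at least $V_0^\pi-\eta R$, which proves (a).

(b) By compactness of $\{x\ge0:\sum_ix_i\le b'\}$, finitely many constraints of Equation 5 already force a value $b''>b'$. Linear programming duality gives a finitely supported random $c\in\mathcal C$ with $b''\,\mathbb Ee^{\ell(c)-c_i}\le1$ for every $i$.

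Put $y(i)=b''e^{\ell(c)-c_i}$, so that $c^y=c$ and $\log M(y)=\log b''+\ell(c)$. Consider Lemma 2 with independent copies of $y$, with $\gamma=1$ and $p=1/n$, and with a constant $\Lambda\ge1$ bounding $\log M(y)$. Here
$$r=n\log b''+n\,\mathbb E\ell(c)-\log(en\Lambda B).$$
If $r\le0$, the claim follows at once. Otherwise the lemma gives $\mathrm{REG}\ge r-\Lambda$, since $r\le n\Lambda$. The two properties of $\ell$ bound the right side of Equation 4 by $n\,\mathbb E\ell(c)+\Lambda$. Hence $en\Lambda B\ge e^{-2\Lambda}(b'')^n$. ■

Part (a) uses the cost only along one policy, whose choice at a state depends only on that state's gap vector. Its state distribution at depth $d$ is therefore determined by the rankers at smaller depths. Those rankers can be trained in order of depth, as in FT-QCM.

### 4.1 The Price of Improving the FT-QCM Bound

The FT-QCM bound corresponds to $\ell=q_k$, which width $k$ achieves. Multiplying that bound by any constant $\alpha<1$ requires exponentially more search, and we can compute the base.

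**Corollary 6** *Let $1\le k<m$, $0<\alpha<1$ and $\beta=1-\alpha$. Then*
$$b(\alpha q_k)=\begin{cases}k^\alpha(m-k)^\beta&\text{if }\alpha\big(\tfrac{m-k}k\big)^\beta\ge1,\\[2pt]k+(m-k)\beta\alpha^{\alpha/\beta}&\text{otherwise.}\end{cases}$$

**Proof** By symmetry and convexity, we may take $x$ equal to $u$ on the top $k$ ranks and $v$ on the rest. Sending all but one or two gaps to infinity gives the constraints
$$u\ge1,\qquad ue^{-\beta t}+ve^{\alpha t}\ge1\quad(t\ge0).$$
These imply all the others, by keeping only the terms of an optimal action and of the best action in the top $k$.

Given $u\ge1$, the second constraint also holds for $t<0$. Minimizing over real $t$ turns it into $(u/\alpha)^\alpha(v/\beta)^\beta\ge1$. We must therefore minimize the convex function $ku+(m-k)\beta(\alpha/u)^{\alpha/\beta}$ over $u\ge1$. Its stationary point is $u=\alpha((m-k)/k)^\beta$, which gives the two cases. ■

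For example, suppose 75% of the actions are pruned, so that $m=4k$. Halving the regret bound in deterministic MDPs then requires branching factor exactly $1.75k$. Leaving a random half of the depths unpruned would use $2k$.

### 4.2 Sharpness of the Factor $e/2$

On logarithmic curves, choosing rank $i$ with probability proportional to $1/i$ approaches the full gain that Theorem 4 allows.

**Theorem 7** *Let $H=\log m$ and $\Delta_d(k)=\epsilon\log(m/k)$ with $\epsilon>0$. For fixed $m$, there is a planner with effective branching factor at most $\frac2e\sqrt m\,(1+1/H)+o(1)$ as $n\to\infty$ such that*
$$\mathrm{REG}\le n\epsilon(H/2+2/H)+R/n^2$$
*on every deterministic problem obeying $\Delta$. In contrast, $F(B)\le n\epsilon(H/2+2/H)$ requires $B^{1/n}\ge\sqrt m\,e^{-2/H}$.*

**Proof** The last claim follows from $F(B)\ge\epsilon(nH-\log B)$. For the first, define
$$\ell(c)=\frac1H\int_0^Hq_{\lfloor e^u\rfloor}(c)\,du.$$
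Since $\log\lfloor e^u\rfloor\ge u-2e^{-u}$, the expected cost at each depth is at most $\epsilon(H/2+2/H)$. Put $C=2\sqrt m/e$, set $x_i=C/(iH)$ for $i<m$, and set $x_m=0$. Then $\sum_ix_i\le C(1+1/H)$. By Theorem 5, it suffices to show that $x$ is feasible.

Given $c$, let $1=i_0<\dots<i_J<m$ be the positions below $m$ at which $c$ reaches a new strict minimum, and put $i_{J+1}=m$. Write $u_j=\log i_j$ and $g_j=u_{j+1}-u_j$. Then
$$\sum_jg_j=H,\qquad\ell(c)=\sum_j\frac{g_j}Hc_{i_j},\qquad\sum_jg_ju_j=\frac{H^2}2-\sum_j\frac{g_j^2}2.$$
Jensen's inequality gives
$$\sum_ix_ie^{\ell(c)-c_i}\ge C\sum_j\frac{g_j}H\,e^{\ell(c)-c_{i_j}-u_j-\log g_j}\ge C\exp\Big(-\frac H2+\sum_j\frac{g_j}H\Big(\frac{g_j}2-\log g_j\Big)\Big).$$
Since $g/2-\log g\ge\log(e/2)$ for all $g>0$, the last expression is at least one. ■

The ratio of the two branching factors tends to $e/2$ as $m$ grows. For fixed $m$ and $p$, the problems of Theorem 4 have $R=O(n\epsilon)$, so the term $R/n^2$ is negligible. With rewards on this scale, no smaller constant can replace $e/2$ in that theorem for all $m$.

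### 4.3 Pairwise Cost: A Logarithmic Improvement

The implementation of FT-QCM compares an optimal action with each other action and weights each comparison by the gap. Let $i^*$ be the first index at which $c$ vanishes. The weighted number of comparisons that this action loses is
$$\rho(c)=\sum_{i<i^*}c_i,$$
which is a cost function in our sense.

Since $q_k\le\rho/k$, width $k$ achieves $\rho/k$. No width $j<k$ satisfies $q_j\le\rho/k$, as the vector of $j$ ones followed by zeros shows. Randomizing the width helps only by a constant. If $\mathbb E\,q_J\le\rho/k$ for a random width $J$, the same vectors force $\Pr(J\le j)\le j/k$, and hence $\mathbb E\log J\ge\log(k/e)$. A tree of a different shape does better.

**Theorem 8** *Let $2\le k\le m$. In the following, $o(1)$ refers to $k\to\infty$, uniformly in $m$.*

*(a) A pruning rule of size $\beta_k^ne^{O(\log k\sqrt{n\log n})}$, with $\beta_k=(1+o(1))k/\log k$, achieves $\rho/k$ on all problems, including stochastic ones.*

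*(b) We have $b(\rho/k)\ge(1-o(1))k/\log k$. Thus no planner achieves $\rho/k$ with an asymptotically smaller branching factor, even on deterministic problems.*

**Proof** (a) Put $\tau=\log k-2\log\log k>0$ and $t=2\tau\sqrt{n\log n}$. Draw $I_1,\dots,I_n$ independently and uniformly from $[k]$, and define
$$x_d(i)=\begin{cases}e^{-(i-1)\tau/k}&i<I_d,\\e^\tau&i=I_d,\\0&i>I_d,\end{cases}\qquad\mathcal T=\Big\{a:\prod_dx_d(a_d)\ge e^{-t}\Big\}.$$
The set $\mathcal T$ contains $(I_1,\dots,I_n)$. The weights at each depth sum to at most
$$\beta_k=e^\tau+1+k/\tau=(1+o(1))k/\log k.$$
Summing the product weights over all sequences shows that $|\mathcal T|\le e^t\beta_k^n$.

Let $\pi$ act optimally at the root and take $a_d=\min(I_d,i^*(s_d))$ at depth $d$. The draw $I_d$ is independent of the trajectory up to $s_d$. The conditional expected gap of $a_d$ is therefore at most $\rho(c(s_d))/k$. Averaged over the draws, $\pi$ is an ordinary randomized policy, and Equation 1 bounds its value loss by the first term of Equation 4.

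We next show that $\pi$ rarely leaves $\mathcal T$. Put $j=\min(i^*(s_d),k)$. Given the past, $\log x_d(a_d)$ equals $\tau$ with probability $j/k$, and equals $-(j-1)\tau/k$ otherwise. It thus lies in $[-\tau,\tau]$ and has nonnegative conditional mean. The Azuma–Hoeffding inequality gives
$$\Pr(a\notin\mathcal T)\le e^{-t^2/(2n\tau^2)}=n^{-2}.$$
Modify $\pi$ so that, when it would first leave the pruned tree, it continues arbitrarily inside it. This costs at most $R/n^2$ in expected return, and Equation 4 follows.

(b) Let $x$ be optimal in Equation 5, with sum $b$, and let $t>0$. For $j\le k$, take gaps equal to $t$ before rank $j$, equal to zero at rank $j$, and tending to infinity afterwards. The constraint becomes
$$x_j+e^{-t}\sum_{i<j}x_i\ge e^{-(j-1)t/k}.$$
Summing over $j\le k$ gives $b(1+ke^{-t})\ge(k/t)(1-e^{-t})$. Take $t=\log(k\log k)$ and apply Theorem 5(b). ■

Suppose the expected pairwise cost is at most $\epsilon$ per depth. At a large branching factor $b$, this rule improves the regret guarantee from $n\epsilon/b$ to $(1+o(1))\,n\epsilon/(b\log b)+R/n^2$, provided that $m\ge b\log b$.

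## 5. Related Work

The closest work is that of Pinto and Fern (2017), who introduced the setting, the Q-cost, and the upper bound $F$. Their analysis builds on reductions for imitation learning (Ross and Bagnell, 2010, 2014). Tightness examples in that literature show that a given policy can be as poor as its bound allows. They leave open what a different search could do with the same learned ranker. Kearns et al. (2002) proved an exponential lower bound for planning without advice by hiding a rewarding leaf. Lemma 2 extends that idea by hiding a graded set of leaves, arranged so that the advice remains accurate under every policy.

Several methods explore rankings or policies with trees of uneven width. Limited discrepancy search (Harvey and Ginsberg, 1995) bounds the number of departures from a heuristic. Levin tree search (Orseau et al., 2018) bounds effort in terms of the probability that a policy assigns to a solution, and the counting step in Theorem 8 is of this kind. Recent analyses of best-of-$N$ sampling (Huang et al., 2025) and beam search (He et al., 2026) assume that a base policy covers a good policy or response. Ousherovitch and Tewari (2026) derive training losses suited to particular search procedures. Our starting point is a bound on supervised cost, and we optimize over the search procedure. We know of no earlier determination of the resulting branching factors.

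The marking argument in Theorem 5 is standard approximate rejection sampling (Block and Polyanskiy, 2023; Huang et al., 2025). Its sample size reflects the principle that about $e^{\mathrm{KL}}$ samples are needed to change measure (Chatterjee and Diaconis, 2018). Equation 5 is related to the dual form of the rate-distortion function (Csiszár, 1974) and to source coding against an adversary (Berger, 1971). The difference between Theorems 3 and 7 parallels the difference between causal and unrestricted source codes (Neuhoff and Gilbert, 1982). Randomly shifted geometric grids are familiar from online bidding (Chrobak et al., 2008).

## 6. Summary and Future Work

Given only Q-cost curves, the fixed-width guarantee of Pinto and Fern is asymptotically optimal among rank-based pruning rules in stochastic MDPs. Adaptive planners that see only ranks and rewards can improve its branching factor by at most $e/2$, and this constant is sharp in deterministic MDPs. The pairwise cost carries more usable information. It permits a saving of order $\log k$, which we determined including its leading constant.

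Three questions remain. For adaptive planners in stochastic MDPs, the hard problems of Theorem 4 still limit the gain, but we do not know whether any of the factor $e/2$ can be attained. The zero-one cost used by OPI and FT-OPI is not homogeneous, so Theorem 5 does not cover it. Finally, our gains are asymptotic, and we have not tested whether they appear at the shallow depths used in real-time search.

## References

T. Berger. The source coding game. *IEEE Transactions on Information Theory*, 17(1), 1971.

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In *Conference on Learning Theory*, 2023.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4), 2008.

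I. Csiszár. On an extremum problem of information theory. *Studia Scientiarum Mathematicarum Hungarica*, 9, 1974.

W. D. Harvey and M. L. Ginsberg. Limited discrepancy search. In *International Joint Conference on Artificial Intelligence*, 1995.

Q. He, Y. Huang, Y. Cheng, Y. Chen, and Y. Liang. Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672, 2026.

A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, and D. J. Foster. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878, 2025.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49(2–3), 2002.

D. L. Neuhoff and R. K. Gilbert. Causal source codes. *IEEE Transactions on Information Theory*, 28(5), 1982.

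L. Orseau, L. H. S. Lelis, T. Lattimore, and T. Weber. Single-agent policy tree search with guarantees. In *Advances in Neural Information Processing Systems*, 2018.

A. Ousherovitch and A. Tewari. Direct optimization of generators for search in automated theorem proving. arXiv:2609.25575, 2026.

J. Pinto and A. Fern. Learning partial policies to speedup MDP tree search via reduction to I.I.D. learning. *Journal of Machine Learning Research*, 18:1–35, 2017.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *International Conference on Artificial Intelligence and Statistics*, 2010.

S. Ross and J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
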